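# Resmax Beyond One Step: A Stronger Non-Expansion Property and Convergence of Synchronous Sarsa(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Resmax and mellowmax are non-expansions, so both give convergent one-step updates. We show that resmax has a stronger property, which separates the two operators when eligibility traces are used. We study tabular Sarsa(λ) with synchronous updates, bounded rewards and discount $\gamma<1$. With standard decaying step sizes, resmax converges almost surely whenever $\lambda\le0.7(1-\gamma)^{1/4}$, for every exploration parameter and number of actions. Non-expansion alone cannot give this range. It suffices for $\lambda\le\sqrt{1-\gamma}/4$, but for every $\lambda>\sqrt{1-\gamma^2}/\gamma$, mellowmax with step sizes $1/(k+1)$ fails on some MDP with sufficiently many actions. We also find the exact discount-free threshold for local stability. With $A$ actions and step size $\alpha\in(0,1]$, the expected resmax update is linearly stable in every MDP whose fixed point has unique greedy actions if and only if $(2-1/A)\lambda^2+\alpha(1-\lambda)\le1$. For mellowmax, no positive $\lambda$ has this guarantee.

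## 1 Introduction

A soft-greedy operator is usually considered sound if it is a non-expansion. The Bellman update is then a contraction, and one-step methods have a unique fixed point to converge to. Asadi & Littman (2017) proved this property for mellowmax. Miahi et al. (2023, Property 5.1) proved it for resmax, an inexpensive operator built on the inverse gap weighting of Abe & Long (1999). On-policy methods, however, often use multi-step returns. The policy then also determines which later errors enter the update, and a contracting one-step update no longer guarantees convergence.

There are several approaches to multi-step control. For the greedy policy, λ-policy iteration converges for all $\lambda$ (Bertsekas & Ioffe, 1996), as does its synchronous sampled form (Tsitsiklis, 2002). Kozuno et al. (2021) allow a behavior policy that tracks the greedy one. Retrace (Munos et al., 2016) treats target policies that become greedy in the limit. Regularized methods keep a soft policy but add a regularizer to the return (Geist et al., 2019; Mahajan & Seymour, 2026).

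For ordinary Sarsa(λ) with a fixed resmax or mellowmax rule, the best guarantee we know comes from Harutyunyan et al. (2016, Lemma 2). Their calculation is stated for the max but applies to any non-expansion. It requires $\lambda<(1-\gamma)/(2\gamma)$.

In this work, we strengthen the non-expansion theorem for resmax. The resmax policy is a subgradient of a convex potential $\Phi$, and we prove that for every $\lambda\in[0,1]$,

$$\operatorname{Lip}(\mathrm{rm}-\lambda\Phi)=1-\lambda+\frac{A-1}{2A}\lambda^2 .$$

The case $\lambda=0$ is the theorem of Miahi et al. The excess over $1-\lambda$ is quadratic in $\lambda$, and this leads to convergence of synchronous Sarsa(λ) for $\lambda$ of order $(1-\gamma)^{1/4}$ (Property 5.3).

For the class of all non-expansions, we show that the correct order is $(1-\gamma)^{1/2}$, with mellowmax as a worst case (Properties 6.3 and A.1). For example, at $\gamma=0.99$ the earlier bound allows $\lambda$ up to about $0.005$. Mellowmax fails on some MDP for each $\lambda\ge0.15$, while resmax converges on every MDP for $\lambda\le0.29$. Finally, we determine exactly when resmax is linearly stable at every discount, at fixed points with unique greedy actions (Property 6.2).

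**Remark:** All our results are tabular and synchronous, whereas the bound of Harutyunyan et al. also covers online updates. The distinction matters, because unequal update frequencies can defeat even greedy Monte Carlo control (Chen, 2026; Oliviers & Vinnicombe, 2026).

## 2 Background

Consider a finite MDP with $A\ge2$ actions, transition probabilities $P(s'|s,a)$ and discount $\gamma\in[0,1)$. Rewards have mean $r(s,a)$ and absolute value at most $R_{\max}$. Norms and Lipschitz constants refer to the max norm, and vector inequalities hold entrywise.

A *policy rule* $\pi$ is a measurable map from $\mathbb R^A$ to probability vectors. Its operator is $T(x)\doteq\pi(x)\cdot x$. We apply $\pi$ to a table $q$ of action-values state by state. For a function $F:\mathbb R^A\to\mathbb R$ and a table of weights $\sigma$, define

$$\hat F(q)(s,a)\doteq\gamma\sum_{s'}P(s'|s,a)F(q(s',\cdot)),$$

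$$(P_\sigma v)(s,a)\doteq\sum_{s',a'}P(s'|s,a)\,\sigma(s',a')\,v(s',a').$$

The Bellman residual is $X(q)\doteq r+\hat T(q)-q$. If $T$ is a non-expansion, $X$ has a unique zero, which we call $q^*$.

At iteration $k$, *synchronous Sarsa(λ)* starts an independent trajectory from each pair $(s,a)$, follows $\pi_k\doteq\pi(q_k)$, and computes

$$G_k(s,a)\doteq\sum_{n\ge0}(\gamma\lambda)^n\big[R_{n+1}+\gamma(1-\lambda)q_k(S_{n+1},A_{n+1})\big],$$

$$q_{k+1}=q_k+\alpha_k(G_k-q_k).$$

Here $\lambda\in[0,1]$. The step sizes $\alpha_k\in(0,1]$ are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Our results also hold if $q_k(S_{n+1},A_{n+1})$ is replaced by $T(q_k(S_{n+1},\cdot))$.

Let $M\doteq\max\{\|q_0\|,R_{\max}/(1-\gamma)\}$. By induction, $\|G_k\|\le M$ and $\|q_k\|\le M$ for all $k$. Taking conditional expectations gives

$$q_{k+1}=q_k+\alpha_k\big(u(q_k,\pi_k)+\xi_k\big),\qquad u(q,\sigma)\doteq(I-\gamma\lambda P_\sigma)^{-1}X(q),\tag{1}$$

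where the $\xi_k$ are bounded martingale differences. We call $q\mapsto q+\alpha\,u(q,\pi(q))$ the *expected update*.

Mellowmax with temperature $\omega>0$ is $\mathrm{mm}(x)\doteq\omega\log(\frac1A\sum_ae^{x_a/\omega})$. Its policy is the Boltzmann distribution whose inverse temperature is chosen to make $\pi(x)\cdot x=\mathrm{mm}(x)$.

## 3 The Resmax Potential

Fix an exploration parameter $\eta>0$. Write $x_{\max}\doteq\max_ax_a$ and $\delta_a\doteq x_{\max}-x_a$, and let $\mathcal G$ be the set of greedy actions. The resmax policy is

$$\pi_{\mathrm{rm}}(x)_a=f(\delta_a)+\frac{\mathbb 1\{a\in\mathcal G\}}{|\mathcal G|}\Big(1-\sum_bf(\delta_b)\Big),\qquad f(\delta)\doteq\frac1{A+\delta/\eta}.\tag{2}$$

Its operator is $\mathrm{rm}(x)=x_{\max}-\sum_a\delta_af(\delta_a)$.

We will need several functions of the gaps. For $c\in\mathbb R$ and a bounded continuous $h:[0,\infty)\to\mathbb R$, let

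$$\Gamma[c,h](x)\doteq c\,x_{\max}-\sum_a\int_0^{\delta_a}h(t)\,dt .$$

This is linear in $(c,h)$. Since $(\delta f(\delta))'=Af(\delta)^2$, we have $\mathrm{rm}=\Gamma[1,Af^2]$. We define the *resmax potential* by $\Phi\doteq\Gamma[1,f]$.

These functions can have kinks at ties. Resmax has one at $(0,0,-1)$, a case that the differentiability argument of Miahi et al. passes over. The following lemma handles ties.

***Lemma* 3.1.** We have

$$\operatorname{Lip}\Gamma[c,h]=\sup_{d_1,\dots,d_{A-1}>0}\ \Big\{\Big|c-\sum_ih(d_i)\Big|+\sum_i|h(d_i)|\Big\} .$$

If $0\le h\le c/A$, then $\Gamma[c,h]$ is nondecreasing and has Lipschitz constant $c$.

*Proof.* Consider the open convex cone on which $b$ is the only greedy action. There, the partial derivatives are $h(\delta_a)$ for $a\ne b$, and $c-\sum_{a\ne b}h(\delta_a)$ for $b$. The displayed quantity is the supremum of the $\ell_1$ norm of this gradient. It is therefore the Lipschitz constant on the cone and, by continuity, on its closure. The $A$ closed cones cut any segment into finitely many pieces, so the same constant holds globally. If $0\le h\le c/A$, the partial derivatives are nonnegative and sum to $c$. ∎

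Representing a randomized choice rule through a convex potential is a familiar device in online learning (Abernethy et al., 2014). For resmax, the representation holds even at ties.

***Property* 3.2.** The function $\Phi$ is convex, its subgradients are probability vectors, and $\pi_{\mathrm{rm}}(x)\in\partial\Phi(x)$ for every $x$.

*Proof.* Let $\delta_a$ be the gaps of $x$. Since $f$ is decreasing, its antiderivative is concave. Hence, for any $y$,

$$\Phi(y)-\Phi(x)\ge\Big(1-\sum_af(\delta_a)\Big)(y_{\max}-x_{\max})+\sum_af(\delta_a)(y_a-x_a).$$

The first coefficient is nonnegative because $f\le1/A$. Also, $y_{\max}-x_{\max}\ge y_b-x_b$ for every greedy action $b$ of $x$. Averaging over these actions and using (2) gives

$$\Phi(y)-\Phi(x)\ge\pi_{\mathrm{rm}}(x)\cdot(y-x).$$

This proves convexity and the subgradient claim. Finally, $\Phi$ is nondecreasing and $\Phi(x+t\mathbf 1)=\Phi(x)+t$, so every subgradient is nonnegative and sums to one. ∎

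## 4 Resmax Is More Than a Non-Expansion

A trace weights a non-greedy action by its probability $f(\delta_a)$, while the operator responds to that action with slope $Af(\delta_a)^2$. As in the analysis of Retrace (Munos et al., 2016), the troublesome part is the amount by which the trace weight exceeds the operator's weight. For resmax this excess, $\lambda f-Af^2$, is at most of second order in $\lambda$. Set

$$\kappa\doteq\frac{A-1}{2A}\lambda^2 .$$

***Property* 4.1.** For every $\eta>0$ and $\lambda\in[0,1]$, there are functions $U,V,\Psi$ such that

$$\mathrm{rm}=U+V,\qquad\lambda\Phi=U+\Psi,$$

$$\operatorname{Lip}U\le\lambda,\qquad\operatorname{Lip}V\le1-\lambda,\qquad\operatorname{Lip}\Psi\le\kappa .$$

Moreover, $\operatorname{Lip}(\mathrm{rm}-\lambda\Phi)=1-\lambda+\kappa$, so $\kappa$ cannot be reduced.

*Proof.* Define

$$U\doteq\Gamma[\lambda,\min(\lambda f,Af^2)],\quad V\doteq\Gamma[1-\lambda,(Af^2-\lambda f)_+],\quad\Psi\doteq\Gamma[0,(\lambda f-Af^2)_+].$$

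Both identities follow from linearity. Since $Af^2\le f\le1/A$, we have

$$0\le\min(\lambda f,Af^2)\le\frac\lambda A,\qquad0\le(Af^2-\lambda f)_+\le\frac{1-\lambda}A .$$

Lemma 3.1 then bounds the Lipschitz constants of $U$ and $V$. Next,

$$\lambda f-Af^2=\frac{\lambda^2}{4A}-A\Big(f-\frac\lambda{2A}\Big)^2\le\frac{\lambda^2}{4A},$$

so the same lemma gives $\operatorname{Lip}\Psi\le2(A-1)\lambda^2/(4A)=\kappa$.

It follows that $\mathrm{rm}-\lambda\Phi=V-\Psi$ has Lipschitz constant at most $1-\lambda+\kappa$. For $\lambda>0$, choose every $d_i$ in Lemma 3.1 so that $f(d_i)=\lambda/(2A)$. This gives the value $(1-\lambda+\kappa/2)+\kappa/2$, which proves equality. For $\lambda=0$, the lemma gives $\operatorname{Lip}(\mathrm{rm})=1$ directly. ∎

## 5 Resmax Converges with Synchronous Traces

The proof has two ingredients. The first bounds the speed of a perturbed contracting flow. The second shows that the long-run behavior of Sarsa(λ) obeys a differential equation involving $\Phi$. Property 4.1 then turns that equation into a contracting flow whose perturbation is proportional to its own speed.

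### 5.1 A Speed Limit

The next lemma adapts the recursive distance bounds for Krasnosel'skii–Mann iterations of Cominetti et al. (2014) and Bravo et al. (2019). For a contraction, the recursion can be solved explicitly.

***Lemma* 5.1.** Let $N:\mathbb R^n\to\mathbb R^n$ be $\rho$-Lipschitz, with $0\le\rho<1$. Suppose $w:\mathbb R\to\mathbb R^n$ is bounded and Lipschitz, and that almost everywhere

$$\dot w=N(w)-w+e,\qquad\|e\|\le E .$$

Then $\operatorname{Lip}w\le2E/\sqrt{1-\rho}$.

*Proof.* Put $y\doteq N(w)+e$. Since $w$ is bounded on all of $\mathbb R$, we have $w(t)=\int_0^\infty\exp(-b)\,y(t-b)\,db$. Variation of constants gives, for $\tau\ge0$,

$$w(t+\tau)-w(t)=\int_0^\tau\!\!\int_0^\infty\exp(a-\tau-b)\big[y(t+a)-y(t-b)\big]\,db\,da .$$

Hence $m(\tau)\doteq\sup_t\|w(t+\tau)-w(t)\|$ satisfies $m\le Km$, where

$$(Km)(\tau)\doteq\int_0^\tau\!\!\int_0^\infty\exp(a-\tau-b)\big[\rho\,m(a+b)+2E\big]\,db\,da .$$

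The map $K$ preserves order and is a $\rho$-contraction on bounded continuous functions on $[0,\infty)$. Iterating shows that $m$ lies below the fixed point of $K$.

Let $\theta\doteq\sqrt{1-\rho}$ and $B\doteq2E/(1-\rho)$. The fixed point is $\bar m(\tau)=B(1-\exp(-\theta\tau))$. Indeed, since $\rho/(1+\theta)=1-\theta$,

$$\int_0^\infty\exp(-b)\big[\rho\,\bar m(a+b)+2E\big]db=B-B(1-\theta)\exp(-\theta a)=\bar m'(a)+\bar m(a).$$

Multiplying by $\exp(a-\tau)$ and integrating over $[0,\tau]$ returns $\bar m(\tau)$. Thus $m(\tau)\le\bar m(\tau)\le B\theta\tau$, as claimed. ∎

### 5.2 Limit Paths

We use the ODE method of stochastic approximation (Benaïm, 1999). The martingales $\sum\alpha_k\xi_k$ and $\sum\alpha_kP_{\pi_k}\xi_k$ are bounded in $L^2$, so both converge almost surely. Fix an outcome on which they do.

Let $t_k\doteq\sum_{j<k}\alpha_j$, and let $\bar q$ interpolate the points $(t_k,q_k)$ linearly. It is bounded and $2M$-Lipschitz. A *limit path* is a function $q(\cdot)$ on $\mathbb R$ that is a locally uniform limit of shifts $\bar q(\tau_n+\cdot)$ with $\tau_n\to\infty$. By Arzelà–Ascoli, every such sequence of shifts has a convergent subsequence. So $q_k\to q^*$ provided every limit path is identically $q^*$.

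For $t'<t$, write $\sum^{(n)}$ for the sum over $k$ with $\tau_n+t'\le t_k<\tau_n+t$. These partial sums of both martingales tend to zero. Since $\alpha_k\to0$, every continuous $H$ satisfies

$$\textstyle\sum^{(n)}\alpha_kH(q_k)\to\int_{t'}^tH(q(\tau))\,d\tau .\tag{3}$$

If $H$ is real-valued, locally bounded and only lower semicontinuous, Fatou's lemma shows that the limit inferior is at least the integral.

The resmax policy can jump at ties, so the usual continuity argument does not identify the limiting equation. We obtain it from two opposite inequalities.

***Lemma* 5.2.** Under resmax, every limit path satisfies, for almost every $t$,

$$\frac d{dt}\big[q-\lambda\hat\Phi(q)\big]=X(q).\tag{4}$$

*Proof.* Let $W(q)\doteq q-\lambda\hat\Phi(q)$. Property 3.2 and (1) give

$$W(q_{k+1})-W(q_k)\le(I-\gamma\lambda P_{\pi_k})(q_{k+1}-q_k)=\alpha_kX(q_k)+\alpha_k(I-\gamma\lambda P_{\pi_k})\xi_k .$$

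Summing, applying (3) and differentiating, we obtain almost everywhere

$$\tfrac d{dt}W(q)\le X(q).\tag{5}$$

For the opposite direction, let $\Sigma(q)$ be the compact set of policies $\sigma$ with $\sigma(s,\cdot)\in\partial\Phi(q(s,\cdot))$ for all $s$. Define

$$\ell(q)\doteq\min_{\sigma\in\Sigma(q)}\mathbf 1\cdot u(q,\sigma).$$

The graph of $\partial\Phi$ is closed and $u$ is continuous, so $\ell$ is lower semicontinuous and locally bounded. Since $\pi_k\in\Sigma(q_k)$, we have $\mathbf 1\cdot u(q_k,\pi_k)\ge\ell(q_k)$. Summing (1) and using the semicontinuous form of (3) gives, almost everywhere,

$$\mathbf 1\cdot\dot q\ge\ell(q).\tag{6}$$

Now fix a time $t$ at which (5) and (6) hold, and at which $q$ and all the functions $\Phi(q(s,\cdot))$ are differentiable in time. Almost every $t$ qualifies. Let $\sigma$ attain the minimum in $\ell(q(t))$.

By the subgradient inequality, $\Phi(q(s,\cdot))-\sigma(s,\cdot)\cdot q(s,\cdot)$, viewed as a function of time, has a minimum at $t$. Its derivative there vanishes, so

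$$\tfrac d{dt}W(q)=(I-\gamma\lambda P_\sigma)\dot q .\tag{7}$$

The matrix $(I-\gamma\lambda P_\sigma)^{-1}$ is nonnegative, so (5) and (7) imply $\dot q\le u(q,\sigma)$. By (6), the entries of $\dot q$ sum to at least those of $u(q,\sigma)$. Hence $\dot q=u(q,\sigma)$, and (7) becomes (4). ∎

### 5.3 Global Convergence

***Property* 5.3.** Suppose that

$$\gamma\,\frac{A-1}{2A}\,\lambda^2<\max\Big\{1-\gamma,\ \tfrac12\sqrt{(1-\gamma)(1-\gamma\lambda)}\Big\}.\tag{8}$$

Then, in the setting of Section 2, synchronous Sarsa(λ) with resmax converges almost surely to $q^*$, for every $\eta>0$ and every $q_0$. In particular, this holds for all $A$ if $\lambda\le0.7(1-\gamma)^{1/4}$, and for all $A$ and $\lambda$ if $\gamma\le2/3$.

*Proof.* By (4), a constant limit path is a zero of $X$ and so equals $q^*$. It suffices to show that every limit path is constant.

We use one change of variables twice. If $\operatorname{Lip}F\le\lambda$, the contraction principle shows that $q\mapsto q-\hat F(q)$ is a bijection whose inverse $Q_F$ is $(1-\gamma\lambda)^{-1}$-Lipschitz.

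**Case 1** ($\gamma\kappa<1-\gamma$): Let $w\doteq q-\lambda\hat\Phi(q)$. Equation (4) reads $\dot w=N(w)-w$, where

$$N(w)\doteq r+(\hat V-\hat\Psi)(Q_{\lambda\Phi}(w)).$$

By Property 4.1, $\operatorname{Lip}N\le\gamma(1-\lambda+\kappa)/(1-\gamma\lambda)<1$. Lemma 5.1 with $E=0$ shows that $w$ is constant, and hence so is $q$.

**Case 2** ($2\gamma\kappa<\sqrt{(1-\gamma)(1-\gamma\lambda)}$): Let $w\doteq q-\hat U(q)$, and let $L\doteq\operatorname{Lip}w$, which is finite. Substituting both identities of Property 4.1 into (4) gives

$$\dot w=N(w)-w+e,\qquad N(w)\doteq r+\hat V(Q_U(w)),\qquad e\doteq\tfrac d{dt}\hat\Psi(q).$$

The map $N$ is $\rho$-Lipschitz, with

$$\rho\doteq\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad1-\rho=\frac{1-\gamma}{1-\gamma\lambda}.$$

Since $q=Q_U(w)$ and $\operatorname{Lip}\hat\Psi\le\gamma\kappa$, we have $\|e\|\le\gamma\kappa L/(1-\gamma\lambda)$. Lemma 5.1 now yields

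$$L\le\frac{2\gamma\kappa}{\sqrt{(1-\gamma)(1-\gamma\lambda)}}\,L .$$

The factor is less than one, so $L=0$ and $q$ is constant.

Finally, if $\lambda\le0.7(1-\gamma)^{1/4}$, then $2\gamma\kappa\le0.49\sqrt{1-\gamma}$ and $\sqrt{1-\gamma\lambda}\ge\sqrt{0.3}>0.49$, so Case 2 applies. If $\gamma\le2/3$, then $\gamma\kappa<1/3\le1-\gamma$, so Case 1 applies. ∎

## 6 Resmax Has a Discount-Free Threshold for Local Stability

The range in Property 5.3 shrinks as $\gamma\to1$. Near a fixed point with unique greedy actions, a constant range survives. We first give an exact criterion for a general rule, and then apply it to resmax and mellowmax.

### 6.1 An Exact Criterion

Let $\pi$ be a rule whose operator $T$ is a non-expansion. Let $\mathcal X$ be a nonempty open set on which $\pi$ is smooth and $g\doteq\nabla T$ is a probability vector with positive entries. Define

$$C(x)\doteq\sum_a\frac{\pi(x)_a^2}{g(x)_a},\qquad C\doteq\sup_{x\in\mathcal X}C(x).$$

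Thus $C(x)-1$ is the $\chi^2$ divergence of the policy from the gradient of its own operator.

Call an MDP *regular* if $q^*(s,\cdot)\in\mathcal X$ for all $s$. In a regular MDP, since $X(q^*)=0$, the Jacobian of $q\mapsto u(q,\pi(q))$ at $q^*$ is $-Z$, where

$$Z\doteq(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_g)$$

and $\pi,g$ are evaluated at $q^*$. The expected update has Jacobian $I-\alpha Z$. We call it *linearly stable* if this matrix has spectral radius below one, in which case it converges geometrically from all nearby points. For $\alpha>0$, this means that every eigenvalue $\zeta$ of $Z$ satisfies

$$2\operatorname{Re}\zeta>\alpha|\zeta|^2 .\tag{9}$$

For $\alpha=0$, (9) expresses linear stability at all sufficiently small step sizes.

***Property* 6.1.** Let $\lambda\in(0,1]$ and $\alpha\in[0,1]$. If

$$C\lambda^2+\alpha(1-\lambda)\le1,\tag{10}$$

then (9) holds for every eigenvalue in every regular MDP, at every $\gamma<1$. If (10) fails, some regular MDP has an eigenvalue with $2\operatorname{Re}\zeta<\alpha|\zeta|^2$.

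*Proof.* **Sufficiency.** Suppose $Zv=\zeta v$ with $v\ne0$ and $2\operatorname{Re}\zeta\le\alpha|\zeta|^2$. Then $\zeta\ne1$, and the eigenvalue equation rearranges to

$$(1-\zeta)v=\gamma(P_g-\zeta\lambda P_\pi)v .$$

At each state, Cauchy–Schwarz and (10) give

$$\begin{aligned}\Big(\sum_a|g_a-\zeta\lambda\pi_a|\Big)^2&\le\sum_a\frac{|g_a-\zeta\lambda\pi_a|^2}{g_a}\\&\le1-2\lambda\operatorname{Re}\zeta+C\lambda^2|\zeta|^2\\&=|1-\zeta|^2+2(1-\lambda)\operatorname{Re}\zeta+(C\lambda^2-1)|\zeta|^2\\&\le|1-\zeta|^2 .\end{aligned}$$

Therefore $|1-\zeta|\,\|v\|\le\gamma|1-\zeta|\,\|v\|$, a contradiction.

**Necessity.** We use Fourier modes on a cycle, as in von Neumann's stability analysis. Take $x\in\mathcal X$ and roots of unity $z_1,\dots,z_A$. Write $z_a=\nu^{j_a}$, where $\nu$ is a primitive $n$th root of unity.

The *cycle MDP* has states $\mathbb Z_n$. Action $a$ moves from $s$ to $s+j_a$ and pays $x_a-\gamma T(x)$ plus an independent uniform sign $\pm1$. Then $q^*(s,\cdot)=x$ for all $s$.

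The vector $v(s,a)\doteq\nu^{s+j_a}$ satisfies $P_gv=(g\cdot z)v$ and $P_\pi v=(\pi\cdot z)v$. Hence $Z$ has the eigenvalue

$$\zeta=\frac{1-\gamma\,g\cdot z}{1-\gamma\lambda\,\pi\cdot z}.\tag{11}$$

The quantity $2\operatorname{Re}\zeta-\alpha|\zeta|^2$ has the same sign as

$$D(\gamma,z)\doteq2\operatorname{Re}\Big[(1-\gamma\,g\cdot z)\overline{(1-\gamma\lambda\,\pi\cdot z)}\Big]-\alpha|1-\gamma\,g\cdot z|^2 .$$

The function $D$ is continuous, and roots of unity are dense in the circle. So it suffices to find unit complex numbers $z_a$ with $D(1,z)<0$.

Choose $x$ with $C(x)\lambda^2+\alpha(1-\lambda)>1$, and put $\chi\doteq C(x)-1$. For a real number $c$, let

$$\phi_a\doteq1-c(\pi_a/g_a-1),\qquad z_a\doteq\exp(i\varepsilon\phi_a).$$

Then $g\cdot\phi=1$, $\pi\cdot\phi=1-c\chi$ and $\sum_ag_a\phi_a^2=1+c^2\chi$. Expanding in $\varepsilon$,

$$\begin{aligned}D(1,z)&=\varepsilon^2\Big[(1-\lambda)\sum_ag_a\phi_a^2+2\lambda(g\cdot\phi)(\pi\cdot\phi)-\alpha(g\cdot\phi)^2\Big]+O(\varepsilon^3)\\&=\varepsilon^2\Big[1+\lambda-\alpha+\chi\big((1-\lambda)c^2-2\lambda c\big)\Big]+O(\varepsilon^3).\end{aligned}$$

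If $\lambda<1$, take $c=\lambda/(1-\lambda)$. The bracket becomes

$$\frac{1-\alpha(1-\lambda)-C(x)\lambda^2}{1-\lambda}<0 .$$

If $\lambda=1$, then $\chi>0$ and the bracket is negative for large $c$. In both cases, a small $\varepsilon>0$ completes the proof. ∎

### 6.2 Resmax and Mellowmax

To pass from instability to failure of the sampled algorithm, we use Theorem 1 of Pemantle (1990) in the following form. Consider

$$y_{k+1}=y_k+\tfrac1{k+1}\big(H(y_k)+\xi_k\big).$$

Suppose $H$ is $C^2$ near a zero $y^*$, and its Jacobian there has an eigenvalue with positive real part. Suppose the $\xi_k$ are bounded martingale differences with $\mathbb E[(\theta\cdot\xi_k)_+\mid\text{past}]\ge c>0$ for all $k$ and all Euclidean unit vectors $\theta$. Then $\Pr(y_k\to y^*)=0$.

The noise condition holds in a cycle MDP. Condition on the first reward sign of the trajectory for coordinate $i$. All the remaining noise has mean zero, so Jensen's inequality gives the lower bound $|\theta_i|/2$. For some $i$, this is at least $1/(2\sqrt{nA})$.

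Thus, if $\operatorname{Re}\zeta<0$ in (11), synchronous Sarsa(λ) with $\alpha_k=1/(k+1)$ converges to $q^*$ with probability zero. The expected update also has an eigenvalue of modulus above one for every $\alpha>0$. When both happen, we say that Sarsa(λ) *fails* on the MDP.

***Property* 6.2.** Fix $A\ge2$, $\eta>0$, $\lambda\in[0,1]$ and $\alpha\in(0,1]$. The expected resmax update is linearly stable in every MDP whose $q^*$ has a unique greedy action in each state if and only if

$$\Big(2-\frac1A\Big)\lambda^2+\alpha(1-\lambda)\le1 .$$

If $\lambda\le\sqrt{A/(2A-1)}$, it is linearly stable in each such MDP for all sufficiently small step sizes. If $\lambda>\sqrt{A/(2A-1)}$, Sarsa(λ) fails on some MDP.

*Proof.* For $\lambda=0$, the expected update is a contraction. Otherwise, let $\mathcal X$ consist of the vectors with a unique greedy action $b$. For $a\ne b$ we have $g_a=A\pi_a^2\le\pi_a$, and so $g_b\ge\pi_b$. Therefore

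$$C(x)=\frac{A-1}A+\frac{\pi_b^2}{g_b}\le2-\frac1A .$$

Both $\pi_b$ and $g_b$ tend to one as all the gaps grow, so $C=2-1/A$. Apply Property 6.1 with the given $\alpha$, and then with $\alpha=0$. ∎

In particular, $\lambda\le1/2$ gives linear stability at these fixed points for every discount, every number of actions and every $\alpha\in(0,1]$. The assumption of unique greedy actions holds for Lebesgue-almost every reward table. Indeed, tables with ties form a null set, and $r$ is the image of $q^*$ under the Lipschitz map $q\mapsto q-\hat T(q)$.

The case $\lambda=\alpha=1$ is exact policy iteration, whose fixed point can therefore be unstable. Miahi et al. infer convergence of approximate policy iteration from Perkins & Precup (2002). That theorem needs the policy rule itself to have a sufficiently small Lipschitz constant, which non-expansion of the operator does not provide.

***Property* 6.3.** Fix $\omega>0$ and $\lambda\in(0,1]$, and use the mellowmax policy.

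1. For every $A\ge2$, Sarsa(λ) fails on some MDP with $A$ actions and some discount $\gamma<1$.
2. For every $\gamma<1$ with $\gamma^2(1+\lambda^2)>1$, it fails on some MDP with discount $\gamma$ and sufficiently many actions.

*Proof.* Let $\mathcal X$ be the set of nonconstant vectors. On this set, the Boltzmann mean has positive derivative in the inverse temperature. The policy is therefore smooth, by the implicit function theorem. For $x=(0,-\delta,\dots,-\delta)$ with $\delta>0$,

$$g_1=\frac1{1+(A-1)e^{-\delta/\omega}},\qquad1-\pi_1=-\frac{\mathrm{mm}(x)}\delta=\frac{\omega\log(Ag_1)}\delta .$$

For the first claim, $C(x)\ge(1-\pi_1)^2/(1-g_1)\to\infty$ as $\delta\to\infty$. Property 6.1 with $\alpha=0$ then gives a cycle MDP with $\operatorname{Re}\zeta<0$.

For the second claim, choose unit complex numbers $z',z''$ with

$$\arg(1-\gamma z')=\arcsin\gamma,\qquad\arg(1-\gamma\lambda z'')=-\arcsin(\gamma\lambda).$$

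The hypothesis says that $\arcsin(\gamma\lambda)>\arccos\gamma$. So the quotient $(1-\gamma z')/(1-\gamma\lambda z'')$ has an obtuse argument and negative real part. By continuity, we may take $z'$ and $z''$ to be roots of unity.

Now set $z=(z',z'',\dots,z'')$ and $\delta=(1+\varepsilon)\omega\log A$, with $\varepsilon>0$. As $A\to\infty$, we have $g_1\to1$ and $\pi_1\to\varepsilon/(1+\varepsilon)$. Taking $\varepsilon$ small and then $A$ large brings $(g\cdot z,\pi\cdot z)$ arbitrarily close to $(z',z'')$. Then $\operatorname{Re}\zeta<0$ in (11). ∎

## 7 Conclusion

The slope of resmax in a non-greedy action is $A$ times the square of that action's probability. This identity gives a sharp strengthening of non-expansion and convergence of synchronous tabular Sarsa(λ) for $\lambda$ of order $(1-\gamma)^{1/4}$. It also gives an exact threshold for linear stability at fixed points with unique greedy actions. The slope of mellowmax can be exponentially smaller than its probability, and mellowmax has neither guarantee.

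We have not shown that the exponent $1/4$ is optimal. In particular, we do not know whether some fixed $\lambda>0$ makes resmax converge globally at every discount. Online updates and function approximation also remain open.

## A More Convergence Results

### A.1 How Far Does Non-Expansion Alone Go?

***Property* A.1.** In the setting of Section 2, let $\pi$ be any rule whose operator is a non-expansion. If $\lambda\le\sqrt{1-\gamma}/4$, synchronous Sarsa(λ) converges almost surely to $q^*$.

*Proof.* Let $c\doteq\gamma\lambda/(1-\gamma\lambda)$, so that $c<\sqrt{1-\gamma}/3$. The Neumann series gives $\|u(q,\sigma)-X(q)\|\le c\|X(q)\|$ for every policy $\sigma$.

Take a limit path and put $Y\doteq\sup_t\|X(q(t))\|$. By (1) and (3), almost everywhere

$$\dot q=r+\hat T(q)-q+e,\qquad\|e\|\le cY .$$

Lemma 5.1 gives $\|\dot q\|\le2cY/\sqrt{1-\gamma}$. Since $X(q)=\dot q-e$ almost everywhere, and $X(q(t))$ is continuous in $t$,

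$$Y\le c\Big(1+\frac2{\sqrt{1-\gamma}}\Big)Y .$$

The factor is less than one, so $Y=0$ and the path is identically $q^*$. ∎

By Property 6.3, the order $\sqrt{1-\gamma}$ cannot be improved for this class as $\gamma\to1$.

### A.2 Can a Variant of Resmax Converge at Every Discount?

Miahi et al. also consider replacing each gap $\delta$ by $\delta^p$, and show that non-expansion is lost for $p>1$. Smaller powers instead allow longer traces.

***Property* A.2.** Let $0<p\le1$, and define a policy by (2) with $f(\delta)\doteq1/(A+\delta^p/\eta)$. Its operator is a non-expansion. In the setting of Section 2, synchronous Sarsa(λ) converges almost surely to its fixed point if (8) holds with $\lambda^2$ on the left replaced by $(\lambda+p-1)_+^2/p$. In particular, it converges for every $\gamma<1$ when $\lambda+p\le1$.

*Proof.* The function $f$ is continuous, decreasing and at most $1/A$, so Property 3.2 holds with the same proof. The operator is $\Gamma[1,h]$, where

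$$h\doteq(\delta f)'=f\,(1-p+pAf),\qquad0\le h\le f .$$

It is a non-expansion by Lemma 3.1. Define $U,V,\Psi$ as in Property 4.1, with $h$ in place of $Af^2$. The bounds for $U$ and $V$ are unchanged. For $\Psi$,

$$\lambda f-h=(\lambda+p-1)f-pAf^2\le\frac{(\lambda+p-1)_+^2}{4pA},$$

so $\operatorname{Lip}\Psi\le\frac{A-1}{2Ap}(\lambda+p-1)_+^2$. Lemma 5.2 and both cases of Property 5.3 use only Property 3.2 and this decomposition, so they apply with this value of $\kappa$. ∎

For $p<1$, the shortfall $x_{\max}-T(x)$ grows without bound with the gaps, whereas for resmax it stays below $(A-1)\eta$.
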